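\documentclass[twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{Pinning and Extortion in the Iterated Public Goods Game:\\
A Proof by Two Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pan, Hao, Rong and Zhou determined when a zero-determinant strategy
can pin or extort the opponents' total payoff in the undiscounted
iterated public goods game with $N$ players and multiplication
factor $1<r<N$. This paper gives a short proof of their theorem. A
linear relation between a player's payoff and the opponents' total
payoff can be enforced exactly when it can be met in two tests:
against a group that always defects, and against a group that always
cooperates. Each test is one linear equation in one unknown, and the
two solutions are the error rates of a zero-determinant strategy
that copies a random opponent. This yields, without a case
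distinction, (i) the exact range of payoffs that can be pinned,
which is nonempty if and only if $r(N-2)\le N$; and (ii) the exact
range of nonnegative extortionate ratios. The same argument shows
that longer memory enlarges neither range.
\end{abstract}

\maketitle

\section{Introduction}
In an iterated game every move can be answered later, which gives a
single player some influence over what the others earn. Press and
Dyson \cite{PD} showed that this influence can be exact. Their
zero-determinant (ZD) strategies for the Prisoner's Dilemma, which
include the earlier equalizers \cite{BNS}, impose a linear relation
on the two long-run payoffs whatever the opponent does.

Pan, Hao, Rong and Zhou \cite{Pan} carried this idea to the iterated
public goods game (IPGG). In every round, each of $N\ge2$ players
either keeps an endowment of $1$ or pays it into a pot. The pot is
multiplied by $r$, where $1<r<N$, and shared equally. Let $E^X$ be
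the long-run expected payoff per round of player $X$, without
discounting. Their main theorem says what player $1$ can achieve
with a ZD strategy.

(i) \emph{He can pin $\sum_{X=2}^N E^X$ at the value $(N-1)w$ if and
only if}
\begin{equation}\label{eq:pin}
\max\Big\{1,\,r-\frac rN\Big\}\le w\le\min\Big\{r,\,1+\frac rN\Big\}.
\end{equation}
\emph{Such a $w$ exists if and only if $r(N-2)\le N$.}

(ii) \emph{For $\chi\ge0$, he can enforce
$E^1-1=\chi\sum_{X=2}^N(E^X-1)$ if and only if}
\begin{equation}\label{eq:ext}
\chi\ge\frac1{N-1}\quad\text{and}\quad\chi\,[\,r(N-1)-N\,]\le r .
\end{equation}

The known proofs have two parts. The first shows that a ZD strategy
enforces its relation. Reference~\cite{Pan} does this with a
determinant of order $2^N$. Akin's telescoping sum \cite{Akin},
applied to groups by Hilbe \emph{et al.} \cite{Hilbe}, does it in
one line, and we keep that line. The second part decides for which
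relations a ZD strategy exists, and this is where the remaining work
lies. One writes down a candidate with a free scale factor, turns
the requirement that its entries be probabilities into sign
conditions, and finds the worst case over the opponents' moves
\cite{Pan,Hilbe,Ueda22}. For the IPGG this leads to separate
calculations on the two sides of $r=N/(N-1)$, both in
Ref.~\cite{Pan} and in the recent derivation of (i) by Ueda and
Fujita \cite{UF}.

This paper replaces the second part. We ask only how often player
$1$ would have to cooperate against constant defectors and against
constant cooperators, and we interpolate between the two answers. An
average of two probabilities is a probability, so the result is
automatically a strategy. There is no scale factor to choose, no
sign to determine and no worst case to locate. Since every strategy
can be put to these two tests, we also obtain (i) and (ii) for
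strategies of arbitrary memory.

The strategies that appear are of a familiar kind. They are group
versions of the reactive strategies of Nowak and Sigmund \cite{NS},
which are known to be ZD in the two-player donation game \cite{HNS}.
The error-free one is the proportional Tit-for-Tat of
Ref.~\cite{Hilbe}. The closest general result is that of Dimou and
McAvoy \cite{DM}, who characterize the constraints enforceable with
arbitrary memory in two-player games and show that reactive
strategies suffice for additive constraints. Testing a target
against stationary opponents goes back to Blackwell's criterion for
approaching a convex set \cite{Blackwell}. None of these results is
assumed below. What we contribute is the short route to (i) and
(ii).

\section{ZD Strategies and Enforced Relations}
Consider any iterated $N$-player game with actions $C$ and $D$. Let
$u^X(i)$ be the payoff of player $X$ at the outcome $i$ of a round.
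Put $x(i)=1$ if player $1$ cooperates in $i$, and $x(i)=0$
otherwise. We write $i_t$ for the outcome of round $t$,
$x_t=x(i_t)$, and $\langle\cdot\rangle$ for expectation.

Let $L=\alpha_0+\sum_X\alpha_Xu^X$ be not identically zero. A
strategy of player $1$ \emph{enforces} $L$ if
\begin{equation}\label{eq:enforce}
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\langle L(i_t)\rangle=0
\end{equation}
against all opponents, who may have any memory and may coordinate.
Whenever the long-run payoffs exist, and in particular in the Markov
setting of Ref.~\cite{Pan}, Eq.~(\ref{eq:enforce}) reads
$\alpha_0+\sum_X\alpha_XE^X=0$.

A memory-one strategy cooperates with probability $p(i)$ after the
outcome $i$; its first move is arbitrary. As in Refs.~\cite{PD,Pan},
it is a \emph{ZD strategy for} $L$ if
\begin{equation}\label{eq:zd}
p(i)-x(i)=\Phi L(i)\quad\text{for all } i,
\end{equation}
with a constant $\Phi\ne0$. Since
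$\langle p(i_t)\rangle=\langle x_{t+1}\rangle$, such a strategy
satisfies
\begin{equation}\label{eq:akin}
\Phi\sum_{t=1}^T\langle L(i_t)\rangle
=\langle x_{T+1}\rangle-\langle x_1\rangle\in[-1,1].
\end{equation}
Hence a ZD strategy for $L$ enforces $L$. This is Akin's argument
\cite{Akin,Hilbe}, in the finite-time form stated by Ueda
\cite{Ueda26}.

\section{Two Tests for the Public Goods Game}
In the IPGG, let $y\in[0,1]$ be the fraction of the opponents who
cooperate in a round, and put $b=r/N\in(0,1)$. Everyone receives
$bx+(r-b)y$ from the pot. The payoff $u$ of player $1$ and the mean
payoff $v$ of his opponents are therefore
\begin{subequations}\label{eq:uv}
\begin{align}
u&=1-x+bx+(r-b)y,\\
v&=1-y+bx+(r-b)y.\label{eq:v}
\end{align}
\end{subequations}
From now on $L$ is a linear combination of $u$, $v$ and $1$, not
identically zero. It is thus an affine function $L(x,y)$.

\textbf{\emph{From a strategy to two numbers}.} Suppose that some
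strategy, of any memory, enforces $L$. If the opponents always
defect, the average in Eq.~(\ref{eq:enforce}) stays in the closed
interval $\{L(x,0):0\le x\le1\}$, so this interval contains $0$. The
same holds with $y=1$ if they always cooperate. Hence
\begin{equation}\label{eq:tests}
L(\varepsilon,0)=L(1-\delta,1)=0
\quad\text{for some }\varepsilon,\delta\in[0,1].
\end{equation}

\textbf{\emph{From two numbers to a strategy}.} Suppose that
Eq.~(\ref{eq:tests}) holds. Let player $1$ copy the last move of a
uniformly random opponent, but change a $D$ into $C$ with
probability $\varepsilon$ and a $C$ into $D$ with probability
$\delta$. He then cooperates with probability
\begin{equation}\label{eq:rho}
\rho(y)=(1-y)\,\varepsilon+y\,(1-\delta).
\end{equation}
The point $(\rho(y),y)$ lies on the segment joining the two zeros in
Eq.~(\ref{eq:tests}), so $L$ vanishes there too. If $-k$ is the
coefficient of $x$ in $L$, it follows that
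\begin{equation}\label{eq:factor}
L(x,y)=k\,[\rho(y)-x],
\end{equation}
and $k\ne0$ because $L$ is not identically zero. This is
Eq.~(\ref{eq:zd}) with $\Phi=1/k$. The copying rule is therefore a
ZD strategy for $L$, and so it enforces $L$.

In summary, \emph{three statements are equivalent: some strategy
enforces $L$; the two tests (\ref{eq:tests}) can be passed; a ZD
strategy for $L$ exists.} By Eqs.~(\ref{eq:uv}), the payoffs in the
two tests are
\begin{subequations}\label{eq:values}
\begin{align}
y=0:&\quad u=1-(1-b)\varepsilon,& v&=1+b\varepsilon,\label{eq:D}\\
y=1:&\quad u=r+(1-b)\delta,& v&=r-b\delta.\label{eq:C}
\end{align}
\end{subequations}
Both parts of the theorem can be read from these two lines.

\subsection{Pinning}
Take $L=v-w$. The tests are $w=1+b\varepsilon$ and $w=r-b\delta$.
They can be passed exactly when
\begin{equation}\label{eq:intervals}
w\in[1,\,1+b]\cap[r-b,\,r],
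\end{equation}
which is Eq.~(\ref{eq:pin}). As $r>1$, the two intervals meet
exactly when $r-b\le1+b$, that is, when $r(N-2)\le N$. This proves
(i).

The threshold has a plain meaning. A cooperating group earns $r-1$
more per head than a defecting group. Player $1$ can lower the first
payoff by at most $r/N$ and raise the second by at most $r/N$, so he
can close the gap only if $r-1\le2r/N$.

Equations~(\ref{eq:values}) also show that he can never pin his own
payoff, as found for ZD strategies in Ref.~\cite{Pan}: it is at most
$1$ in the first test and at least $r$ in the second.

\subsection{Extortion}
Take $L=(u-1)-\kappa(v-1)$ with $\kappa=(N-1)\chi\ge0$. Here
$k=1-b+\kappa b>0$. The first test is passed by $\varepsilon=0$. The
second is $r-1+(1-b)\delta=\kappa(r-1-b\delta)$, whose solution is
\begin{equation}\label{eq:delta}
\delta=\frac{(\kappa-1)(r-1)}{1-b+\kappa b}.
\end{equation}
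The condition $\delta\ge0$ says that $\kappa\ge1$. The condition
$\delta\le1$ says that $\kappa(r-1-b)\le r-b$, which after
multiplication by $N/(N-1)$ is $\chi[r(N-1)-N]\le r$. These are the
conditions (\ref{eq:ext}), and (ii) is proved.

An extortioner thus copies a random opponent and withholds a
fraction $\delta$ of the contributions that copying would require.
The ratio $\chi$ is bounded above exactly when $r>N/(N-1)$, because
constant cooperators then make a profit even if he withholds
everything. For fixed $r$, the largest value of $\kappa$ tends to
$r/(r-1)$ as $N\to\infty$.

\section{Conclusion and Discussion}
The limits on pinning and extortion found in Ref.~\cite{Pan} are
already imposed by two groups of opponents who do not react at all.
Whenever these two groups permit a relation, a copying rule with two
error rates enforces it against every group. Appendix~\ref{app:all}
shows that the same two rates describe all the ZD strategies for
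that relation, which recovers the feasible parameter regions of
Ref.~\cite{Pan}. Appendix~\ref{app:coalition} applies the tests to a
coalition.

The interpolation relies on the payoffs being affine in the
contributions. For nonlinear social dilemmas, a mixed group of
opponents can impose further conditions, and the general criteria of
Refs.~\cite{Hilbe,Ueda22} remain the appropriate tool. Discounting,
for which see Ref.~\cite{DM}, is considered neither in the theorem
of Ref.~\cite{Pan} nor here.

\appendix

\section{All ZD strategies for a relation}\label{app:all}
Let $L$ pass the tests. By Eq.~(\ref{eq:factor}), the solutions of
Eq.~(\ref{eq:zd}) are
\begin{equation}
p=x+\lambda\,[\rho(y)-x],\qquad\lambda=k\Phi\ne0.
\end{equation}
Such a rule switches from $D$ to $C$ with probability
$\lambda\rho(y)$, and from $C$ to $D$ with probability
$\lambda[1-\rho(y)]$. Both are affine in $y$, so the rule is a
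strategy exactly when
\begin{equation}\label{eq:lambda}
\lambda\varepsilon,\ \lambda(1-\varepsilon),\
\lambda\delta,\ \lambda(1-\delta)\in[0,1].
\end{equation}

For extortion $\varepsilon=0$, so this means $0<\lambda\le1$, or
\begin{equation}
0<\Phi\le\frac1k=\frac{N}{N-r+\chi r(N-1)}.
\end{equation}
This is the range given in Ref.~\cite{Pan}, and the copying rule is
its upper end.

For pinning, Ref.~\cite{Pan} uses as coordinates the probabilities
$p_{D,0}$ and $p_{C,N-1}$ of cooperating after unanimous defection
and unanimous cooperation. Put $A=p_{D,0}=\lambda\varepsilon$ and
$B=1-p_{C,N-1}=\lambda\delta$. The two tests give the same $w$
exactly when $b(\varepsilon+\delta)=r-1$, that is, when
$\lambda=b(A+B)/(r-1)$. With this $\lambda$, Eq.~(\ref{eq:lambda})
becomes
\begin{equation}
A,\ B,\ \lambda-A,\ \lambda-B\in[0,1],\qquad(A,B)\ne(0,0).
\end{equation}
Conversely, any such pair arises from $\varepsilon=A/\lambda$ and
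$\delta=B/\lambda$, which lie in $[0,1]$. This is therefore the
feasible region for every $1<r<N$, and the pinned mean payoff is
$w=1+(r-1)A/(A+B)$.

\section{Pinning by a coalition}\label{app:coalition}
An appendix of Ref.~\cite{Pan} argues that one collusive
construction, based on products of two players' probabilities,
generally fails. That remark is not part of (i) or (ii), and it does
not exclude other forms of joint control. Alliances that pin the
outsiders' payoff were found in Ref.~\cite{Hilbe}, and the two tests
apply to them as well.

Consider $m$ players, $1\le m<N$, who can observe how many outsiders
cooperate. Let $x$ be their mean contribution and $y$ that of the
outsiders. The outsiders' mean payoff is then given by
Eq.~(\ref{eq:v}) with $b=mr/N$. Constant outsiders show, as before,
that a pinned value $w$ must satisfy Eq.~(\ref{eq:intervals}).
Conversely, for such a $w$ let every member use the rule
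(\ref{eq:rho}), so that
$\langle x_{t+1}\rangle=\langle\rho(y_t)\rangle$.
Equation~(\ref{eq:factor}) gives $v-w=b[x-\rho(y)]$, and its
expectations telescope as in Eq.~(\ref{eq:akin}). Hence the
coalition can pin the outsiders' mean payoff at some value if and
only if $r(N-2m)\le N$.

\end{document}
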